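# Fast annealing by nested demagnetization: ground states from single-spin updates without memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct time-inhomogeneous dynamics for $N$ binary spins that reach the ground states without knowing their energy. They consist of heat bath updates in external fields. The sites and fields are fixed in advance, using the interaction graph and a bound on the couplings but not the couplings themselves. For integer-valued energies with bounded couplings and bounded degree, one such sequence, run at zero temperature, ends in an exact ground state of every energy function. Its length is polynomial on chains and trees, and $\exp(O(L^{d-1}))$ for finite-range systems in a box of side $L$ in dimension $d\ge2$. Under the exponential time hypothesis, no algorithm improves the order of this exponent in the worst case. Unconditionally, annealing with uniform single-spin proposals and any monotone acceptance function needs $\exp(\Omega(L^d))$ steps in the worst case. For real-valued energies on a fixed graph, the construction approximates the Gibbs distribution in a time polynomial in the inverse temperature. At a prescribed final time $n$, it gives the uniform distribution on the ground states with error at most $n^{-1/(N-1)+o(1)}$.

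## 1. Introduction

Simulated annealing looks for the minima of an energy function with very limited means. It changes one variable at a time, it reads only the energy difference caused by that change, and it remembers only the current configuration and the time. The price is slow convergence. The inverse temperature may in general grow only logarithmically [9, 11]. Even the best cooling schedule for a given final time $n$ leaves an error that is a power of $n$, with an exponent that depends on the landscape [4, 17]. There are also problems solvable in polynomial time on which annealing needs superpolynomial time [5, 16].

Is this slowness due to the Gibbs factor, or to the limited means? Following the simulations of Tsallis and Stariolo [18], Gielis and Maes [10] proved that a non-Gibbsian rule converges to the uniform distribution $\mu_{\min}$ on the ground states as a power of time. Their exponent is below $1/(2N)$ for $N$ variables, but it does not depend on the landscape. Their rule needs the ground state energy as an input. For the power-law rule that uses energy differences only, they could not identify the limit. The temperature-independent relaxation bounds of Choi [6] likewise need a level between the ground state energy and the other local minima.

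We show that the limited means are not the obstacle, provided the final time is prescribed and the schedule may address individual sites. A fixed sequence of single-spin updates in external fields finds an exact ground state of every integer-valued energy with a given interaction graph and coupling bound. On finite-range lattice systems with bounded couplings, the logarithm of its length has the same order as for dynamic programming. At positive temperature a similar sequence reaches the Gibbs distribution without the Arrhenius factor $e^{\beta\times\text{barrier}}$. This gives convergence to $\mu_{\min}$ at the final time, with a better exponent than in [10] and with no knowledge of the minimum.

The mechanism is demagnetization by an alternating field of decreasing amplitude. Zaránd *et al* [19] proposed this as an optimization heuristic. They noted that it is exact for the Preisach model of independent units, and that they had no proof of convergence in general. With a uniform field it fails already for the random field Ising chain [1]. Our observation is that it can be made exact for *two* interacting spins, and that this case can be nested within itself. The nesting follows a recursive dissection of the graph, as in [7, 13], but no partial solution or energy is ever stored. The idea of one update sequence serving a whole family of systems appears in the fixing words of [3], which lead to a fixed point rather than to a global minimum.

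Section 2 states the two main theorems. Section 3 draws the consequences for annealing and gives the lower bounds. Section 4 contains the demagnetization argument and section 5 the proofs. Three elementary estimates are in the appendix.

## 2. Definitions and main results

Let $G$ be a graph of maximal degree $\Delta$ on a set $V$ of $N\ge2$ sites, and let $\Omega=\{0,1\}^V$. We write $\eta^{i,a}$ for the configuration $\eta$ with the spin at $i$ set to $a$. For an energy $U:\Omega\to\mathbb R$, put
$$\nabla_iU(\eta)=U(\eta^{i,1})-U(\eta^{i,0}).$$
The set of minimizers of $U$ is $\Omega(U)$, and $\mu_{\min}$ is the uniform distribution on it. The Gibbs distribution is $\mu_\beta\propto e^{-\beta U}$. The total variation distance is denoted by $\mathrm{var}$.

We say that $U$ *lives on* $G$ if each $\nabla_iU$ depends only on the spins at the neighbours of $i$. The class $\mathcal U(G,K)$ consists of the energies that live on $G$ and satisfy
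$$\max_\eta\nabla_iU(\eta)-\min_\eta\nabla_iU(\eta)\le K\qquad(i\in V).\tag{1}$$
Many-body interactions are allowed. The class is closed under the addition of arbitrary linear terms $c\,\sigma(i)$. Every energy lives on the complete graph.

**Definition 1.** An *instruction* is a pair $(i,h)\in V\times\mathbb R$. At inverse temperature $\beta$ it sets the spin at $i$ to $1$ with probability
$$\big(1+e^{\beta(\nabla_iU(\eta)-h)}\big)^{-1},\tag{2}$$
and to $0$ otherwise. At zero temperature it sets the spin to $1$ exactly when $\nabla_iU(\eta)<h$. A *protocol* $w$ is a finite sequence of instructions, executed from left to right. Its length is $|w|$, and $P_w(\cdot|\eta)$ is the law of the final configuration when the initial one is $\eta$.

Thus (2) is the heat bath update in the external field $h$. A protocol receives no feedback from the system.

The length of our protocols is governed by the *treedepth* $\mathrm{td}(G)$ [15]. It is $0$ for the graph without vertices, the maximum over the components for a disconnected graph, and $1+\min_s\mathrm{td}(G-s)$ for a connected graph. It does not increase when vertices are removed. Set
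$$D=\min\{N-1,\ (\Delta+1)\,\mathrm{td}(G)\}.\tag{3}$$

**Theorem 1.** *For every $G$ and every integer $K\ge1$ there is a protocol, with fields in $\mathbb Z+\frac12$ and of length at most*
$$T=N(4K+2)^D,\tag{4}$$
*with the following property. For every integer-valued $U\in\mathcal U(G,K)$ and every initial configuration, its execution at zero temperature ends in $\Omega(U)$.*

The second theorem concerns real-valued energies and the whole distribution.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Given $G$, $K>0$, $0<\beta<\infty$ and $0<\epsilon\le1$, put $\kappa=\lceil\beta K\rceil$ and $\delta=\epsilon/(NC^D)$. There is a protocol $w$ with*
$$|w|\le N\big(C\kappa^2\,\delta^{-1}\log\delta^{-1}\big)^D\tag{5}$$
*such that, at inverse temperature $\beta$, for every $U\in\mathcal U(G,K)$ and all $\eta,\sigma$,*
$$e^{-\epsilon}\mu_\beta(\sigma)\le P_w(\sigma|\eta)\le e^{\epsilon}\mu_\beta(\sigma).$$

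**Remark 1.** For fixed $G$, $K$ and $\epsilon$, the bound (5) is polynomial in $\beta$. Without fields, the heat bath dynamics needs a time exponential in $\beta$ to leave a strict local minimum.

**Remark 2.** Both protocols are given by an explicit recursion once an order of removing the vertices has been chosen. For a box, repeated bisection is such an order. Variables with $2^m$ values are covered by regarding each of them as $m$ spins.

**Example 1.** Let $G_{L,R}$ be the box $\{1,\dots,L\}^d$, in which sites at $\ell^\infty$-distance at most $R$ are neighbours. For fixed $d$, $R$ and $K$, lemma A1 gives
$$T=N^{O(1)}\quad(d=1),\qquad T=\exp(O(L^{d-1}))\quad(d\ge2).\tag{6}$$
In particular, one protocol of this length solves every sample of the $\pm1$ Edwards–Anderson spin glass in the box. For bounded $\Delta$ and $K$ we also get $T=N^{O(1)}$ on trees and $T=\exp(O(\sqrt N))$ on planar graphs, whose treedepths are $O(\log N)$ and $O(\sqrt N)$ [13, 15].

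## 3. Simulated annealing

In the serial dynamics of [10], each step selects a site uniformly at random and updates it by a law that may depend on the site and the time. A protocol $w$ and a final time $n$ define such a dynamics. Keep each instruction $(i,h)$ in force for $\lfloor n/|w|\rfloor$ consecutive steps. During these steps, apply (2) when the selected site is $i$, and do nothing otherwise. Any remaining steps are idle. We call the resulting Markov chain $\sigma_0,\dots,\sigma_n$ a *driven serial dynamics*.

**Theorem 3.** *(i) For the protocol of theorem 1, every $0<\beta\le\infty$, every integer-valued $U\in\mathcal U(G,K)$ and every $\sigma_0$,*
$$\mathrm{Prob}[\sigma_n\notin\Omega(U)]\le T\big(e^{-\lfloor n/T\rfloor/N}+e^{-\beta/2}\big).\tag{7}$$

*(ii) For each $n$ there is a driven serial dynamics, with protocol and temperature depending only on $G$ and $n$, such that for every real-valued $U$ living on $G$, every $\sigma_0$ and all $n\ge n_0(G,U)$,*
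$$\mathrm{var}(\mathrm{Law}(\sigma_n),\mu_{\min})\le n^{-1/D}(\log n)^9.\tag{8}$$

For $\beta\ge n$ the decay in (7) is exponential in $n$. No serial dynamics can be faster than exponential, because a given site remains unselected with probability $(1-1/N)^n$. Since $D\le N-1$, the exponent in (8) is at least $1/(N-1)$ for every energy on $N$ spins.

As in [4], these are statements about a prescribed final time. At intermediate times the fields may drive the system away from its ground states, and we do not claim strong ergodicity in the sense of [10].

We next compare (6) with the usual forms of annealing.

**Definition 2.** A *monotone acceptance rule* acts as follows. At step $n$ it chooses a non-increasing function $a_n:\mathbb R\to[0,1]$, which may depend on $U$ and on the entire past. A site is then selected uniformly at random. Its spin is flipped with probability $a_n(x)$, where $x$ is the energy change that the flip would cause.

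This includes the Metropolis and heat bath algorithms with any schedule, even an adaptive one. It includes threshold accepting and, for binary spins, examples 2–6 of [10], some of which use the ground state energy.

**Theorem 4.** *There is an integer $m$ with the following property. For every $d\ge1$ and every $L$ such that $m$ divides $N=L^d$, there is an integer-valued $U\in\mathcal U(G_{L,2m},8)$ for which every monotone acceptance rule, started from a uniformly random configuration, satisfies*
$$\mathrm{Prob}[\sigma_k\in\Omega(U)\text{ for some }k\le n]\le128(n+1)\,2^{-N/m}.\tag{9}$$

So driving replaces the volume $L^d$ in the exponent by the surface $L^{d-1}$. In one dimension it replaces exponential time by polynomial time. For $d\ge2$ no further gain in the order of the exponent is to be expected from any method. The following is a reduction of a standard type, compare [14], and we include it for completeness.

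**Proposition 1.** *Let $d\ge2$ and assume the exponential time hypothesis. Then no deterministic algorithm finds a ground state of every integer-valued $U\in\mathcal U(G_{L,2},6)$, given as a sum of local terms, in time $\exp(o(L^{d-1}))$.*

Finally, if a small residual energy per site is accepted, the number of updates per site need not depend on the size of the system.

**Theorem 5.** *Fix $d$, $R$ and an integer $K\ge1$. There are $C',\gamma>0$ such that for every $L\ge2$ and $t\ge2$ some protocol of length at most $tN$ has the following property. At zero temperature, for every integer-valued $U\in\mathcal U(G_{L,R},K)$ and every initial configuration, it ends in a configuration $\sigma$ with*
$$\frac{U(\sigma)-\min U}{N}\le\begin{cases}C't^{-\gamma}&d=1,\\ C'(\log t)^{-1/(d-1)}&d\ge2.\end{cases}$$

## 4. A demagnetization argument

For $A\subset V$, let $\Omega_{A,\eta}$ be the set of configurations that agree with $\eta$ outside $A$. We abbreviate $A\setminus\{v\}$ to $A-v$. The aim of this section is to obtain a protocol for $A$ from protocols for $A-v$ and $A-r$, where $r\ne v$ are sites of $A$. Throughout, $a=\sigma(r)$ and $b=\sigma(v)$.

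Let $w[i,c]$ be the protocol obtained from $w$ by adding $c$ to the field of every instruction at site $i$. By (2),
$$\text{running }w[i,c]\text{ for }U\text{ is the same as running }w\text{ for }U-c\,\sigma(i).\tag{10}$$
Since $\mathcal U(G,K)$ is closed under this change, a protocol for $A-v$ can serve as a single update of $a$ in a field of our choice, during which the spins of $A\setminus\{r,v\}$ relax completely. In the same way, a protocol for $A-r$ serves as an update of $b$. This leaves a problem about two spins.

At zero temperature, the idea is that a decreasing amplitude passes through a value at which the field can empty the higher of two wells but not the lower one. The parity conditions below exclude ties. They will reproduce themselves at every level of the recursion, so the fields never need a finer resolution.

**Lemma 1.** *Let $K\ge1$ be an integer, and let the four numbers $W_{ab}$ satisfy*
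$$W_{1b}-W_{0b}\in\mathbb Z+\tfrac12,\qquad W_{a1}-W_{a0}\in\mathbb Z,\qquad|W_{01}+W_{10}-W_{00}-W_{11}|\le K.\tag{11}$$
*For $p\in\mathbb Z$, let $X^p$ replace $a$ by the unique minimizer of $a\mapsto W_{ab}-pa$. For $q\in\mathbb Z+\frac12$, let $Y^q$ replace $b$ by the unique minimizer of $b\mapsto W_{ab}-qb$. Define the round*
$$Z_\theta=X^pY^qX^{-p}Y^{-q},$$
*where $p$ and $q$ are the largest elements of $\mathbb Z$ and of $\mathbb Z+\frac12$ not exceeding $\theta$. Then, from any initial $(a,b)$, the $4K+2$ operations*
$$Z_{K/2}\,Z_{(K-1)/2}\cdots Z_{1/2}\;X^0\,Y^{1/2}\tag{12}$$
*end in a minimizer of $W$.*

**Proof.** Exchanging the names of the two values of a spin preserves (11) and reverses the signs of the fields on that spin. The argument below is unaffected by such reversals. So we may assume that $(0,0)$ minimizes $W$.

By (11), both $Y^{1/2}$ and $Y^{-1/2}$ select a minimizer of $b\mapsto W_{ab}$. It therefore suffices to show that the last $X^0$ outputs $a=0$. Suppose that it outputs $1$.

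Let $(a',b')$ be the state just before this $X^0$. It was produced by $Y^{\pm1/2}$. If $a'=0$, it is a global minimizer and $X^0$ would keep it. Hence $a'=1$. The output $1$ means that $W_{1b'}<W_{0b'}$, which forces $b'=1$. Consequently
$$B:=\min\{W_{01},W_{10}\}-W_{11}\ge0.$$
By (11), $2B$ is an integer and $W_{11}-W_{00}\ge\frac12$. Put $\theta_*=B+\frac12$. Then
$$W_{01}-W_{00}\ge\theta_*,\qquad W_{10}-W_{00}\ge\theta_*.\tag{13}$$
The last condition in (11) gives $K\ge2B+\frac12$, hence $K\ge2B+1$. So the round $Z_{\theta_*}$ occurs in (12).

From the start of that round on, all fields have absolute value at most $\theta_*$. By (13) and the absence of ties, an $X$ applied with $b=0$ then outputs $0$, and so does a $Y$ applied with $a=0$. The two kinds of operation alternate. Thus, once one of these outputs is $0$, all later outputs are $0$.

Such an output occurs within $Z_{\theta_*}$. If $B=W_{01}-W_{11}$, then $\theta_*\in\mathbb Z$, so $p=\theta_*>B$ and $X^{-p}$ outputs $0$ for either value of $b$. If $B=W_{10}-W_{11}$, then $\theta_*\in\mathbb Z+\frac12$, so $q=\theta_*>B$ and $Y^{-q}$ outputs $0$ for either value of $a$. Hence the last $X^0$ outputs $0$, a contradiction. □

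At positive temperature, the alternating field multiplies the rates of passage between two wells by almost the same factor in both directions. It therefore speeds up relaxation while almost preserving their relative weight.

For the next lemma take $\beta=1$ and fix an integer $\kappa\ge1$. Let $\mu_{A,\eta}$ be the Gibbs distribution conditioned on $\Omega_{A,\eta}$. Call $w$ an *$\epsilon$-sampler for $A$* if its instructions are at sites of $A$ and
$$e^{-\epsilon}\le P_w(\sigma|\eta)/\mu_{A,\eta}(\sigma)\le e^\epsilon$$
for all $U\in\mathcal U(G,\kappa)$, all $\eta$ and all $\sigma\in\Omega_{A,\eta}$.

**Lemma 2.** *There are absolute constants $0<\epsilon_0\le\frac18$ and $C_0\ge2$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $w'$ and $w''$ be $\epsilon$-samplers for $A-v$ and $A-r$. Put*
$$X^\theta=w'[r,\theta],\qquad Y^\theta=w''[v,\theta],\qquad Z_\theta=X^\theta Y^\theta X^{-\theta}Y^{-\theta},$$
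*and $Q=1+\lceil6\epsilon^{-1}(2\kappa+\log\epsilon^{-1})\rceil$. Then*
$$(Z_\kappa)^Q(Z_{\kappa-1})^Q\cdots(Z_0)^Q\,X^0\tag{14}$$
*is a $C_0\epsilon$-sampler for $A$.*

**Proof.** All constants in $O(\cdot)$ are absolute, and $\epsilon_0$ is taken small enough. Let $z_{ab}$ be the sum of $e^{-U(\sigma)}$ over the $\sigma\in\Omega_{A,\eta}$ with $(\sigma(r),\sigma(v))=(a,b)$. Let $\pi(b)\propto z_{0b}+z_{1b}$ be the law of $b$ under $\mu_{A,\eta}$. Each ratio $z_{1b}/z_{0b}$ is an average of values of $e^{-\nabla_rU}$, so (1) gives
$$e^{-\kappa}\le\frac{z_{00}z_{11}}{z_{01}z_{10}}\le e^\kappa.\tag{15}$$

By (10), whatever the past, $X^\theta$ outputs $a$ with probabilities within a factor $e^{\pm\epsilon}$ of the law proportional to $e^{\theta a}z_{ab}$. The same holds for $Y^\theta$ and the law of $b$ proportional to $e^{\theta b}z_{ab}$.

The odds $\pi(1)/\pi(0)$ lie between $z_{01}/z_{00}$ and $z_{11}/z_{10}$. By (15) and $|\theta|\le\kappa$, it follows that after any round
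$$\mathrm{Prob}[b=y]\le2e^{2\kappa}\pi(y)\qquad(y=0,1).\tag{16}$$

We claim that the part of (14) between the end of a suitable round and the last $X^0$ can be cut into consecutive pieces with the following property. Whatever the past, the $k$th piece changes $b$ from $1-y$ to $y$ with probability
$$(1+O(\epsilon))\,g_k\,\pi(y),\qquad\text{where}\quad0\le g_k\le1,\quad\sum_kg_k\ge\frac{(Q-1)\epsilon}{3}.\tag{17}$$

To prove this, rename the values of $a$ if necessary so that $z_{00}z_{11}\ge z_{01}z_{10}$. This only interchanges $X^\theta$ and $X^{-\theta}$. Put
$$\rho=\frac{\max\{z_{01},z_{10}\}}{\min\{z_{00},z_{11}\}}.$$
By (15), $\rho\ge e^{-\kappa/2}$.

*Case $\rho\ge\epsilon$.* The pieces are the $2(Q-1)$ blocks $X^0Y^0$ that follow the first $Z_0$. With exact samplers, such a block is a two-state kernel for $b$ with invariant law $\pi$. It moves from $1-y$ to $y$ with probability $g\pi(y)$, where $1-g$ is its second eigenvalue:
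$$1-g=\Big(1-\frac{z_{01}}{z_{01}+z_{11}}-\frac{z_{10}}{z_{10}+z_{00}}\Big)\Big(1-\frac{z_{10}}{z_{10}+z_{11}}-\frac{z_{01}}{z_{01}+z_{00}}\Big).$$
Both factors lie in $[0,1]$, and one of the four fractions equals $\rho/(1+\rho)$. So $\epsilon/2\le g\le1$. The actual transition probabilities differ from the exact ones by at most a factor $e^{\pm2\epsilon}$, which gives (17).

*Case $\rho<\epsilon$.* Let $\theta_*$ be the largest integer with $e^{\theta_*}\rho\le\epsilon$. Then $0\le\theta_*\le\kappa$. The pieces are the rounds that follow the first $Z_{\theta_*}$.

In a round with $\theta\le\theta_*$, each of the four calls copies the value of the other spin, except with probability $O(\epsilon)$. Up to factors $1+O(\epsilon)$, the probabilities of failing to copy are as follows.

| Call | Other spin is $0$ | Other spin is $1$ |
|---|---|---|
| $X^{\pm\theta}$ | $e^{\pm\theta}z_{10}/z_{00}$ | $e^{\mp\theta}z_{01}/z_{11}$ |
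| $Y^{\pm\theta}$ | $e^{\pm\theta}z_{01}/z_{00}$ | $e^{\mp\theta}z_{10}/z_{11}$ |

The probability that a round started with $b=1-y$ changes $b$ lies between the probabilities of exactly one failure and of at least one failure. Decomposing according to the first failure, both of these equal
$$(1+O(\epsilon))\,2\cosh\theta\;\frac{z_{01}+z_{10}}{z_{1-y,1-y}}.$$
Also $\pi(y)=(1+O(\epsilon))z_{yy}/(z_{00}+z_{11})$. So the transition probability has the form (17) with
$$g=2\cosh\theta\,(z_{01}+z_{10})(z_{00}^{-1}+z_{11}^{-1})\in[e^\theta\rho,\ 8e^\theta\rho].$$
Here $g\le8\epsilon\le1$, and $g\ge\epsilon/3$ for the $Q-1$ pieces with $\theta=\theta_*$. This proves the claim.

By (16), (17), lemma A2 and the choice of $Q$, we have $\mathrm{Prob}[b=y]=(1+O(\epsilon))\pi(y)$ just before the last $X^0$. That call produces the conditional Gibbs law of the other spins of $A$, given $b$, up to a factor $e^{\pm\epsilon}$. The lemma follows. □

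It remains to organize the recursion. For $r\in A$ and an integer $k\ge0$, call the pair $(A,r)$ *$k$-reducible* if one of the following holds.

- (a) $A=\{r\}$.
- (b) $A$ is the disjoint union of non-empty sets $A_1\ni r$ and $A_2$ with no edge between them, and $(A_1,r)$ and $(A_2,r')$ are $k$-reducible for some $r'\in A_2$.
- (c) $k\ge1$ and, for some $v\in A-r$, both $(A-v,r)$ and $(A-r,v)$ are $(k-1)$-reducible.

This is a definition by induction on $|A|$. A $k$-reducible pair is also $(k+1)$-reducible. We write $\mathrm{td}(A)$ for the treedepth of the subgraph induced on $A$.

**Lemma 3.** *Every pair $(A,r)$ is both $(|A|-1)$-reducible and $(\Delta+1)\mathrm{td}(A)$-reducible.*

**Proof.** The first assertion follows from (a) and (c). For the second we show, by induction on $t$, that $\mathrm{td}(A)\le t$ implies $(\Delta+1)t$-reducibility. If $t=1$ there are no edges, and (a) and (b) suffice.

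Let $t>1$ and $k=(\Delta+1)(t-1)$. By (b) we may assume that $A$ is connected. Choose $s\in A$ with $\mathrm{td}(A-s)\le t-1$. Every pair whose set is contained in $A-s$ is then $k$-reducible.

If $s\in A'\subset A$ and $s$ has $j$ neighbours in $A'$, then $(A',s)$ is $(k+j)$-reducible. For $j=0$ this follows from (a) and (b). For $j>0$, apply (c) with a neighbour $v$ of $s$: the pair $(A'-v,s)$ is covered by induction on $j$, and $(A'-s,v)$ is $k$-reducible.

This settles the case $r=s$. If $r\ne s$, apply (c) with $v=s$. The pair $(A-s,r)$ is $k$-reducible and $(A-r,s)$ is $(k+\Delta)$-reducible. So $(A,r)$ is $(k+\Delta+1)$-reducible. □

## 5. Proofs

**Proof of theorem 1.** We prove the following statement by induction on $|A|$.

$(*)$ *If $(A,r)$ is $k$-reducible, there is a protocol $w(A,r)$ with sites in $A$, fields in $\mathbb Z+\frac12$ and length at most $|A|(4K+2)^k$, such that for every integer-valued $U\in\mathcal U(G,K)$ and every $\eta$ it leads, at zero temperature, from $\eta$ to a minimizer of $U(\sigma)-\frac12\sigma(r)$ on $\Omega_{A,\eta}$.*

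Because $U$ is integer-valued, such a configuration also minimizes $U$ on $\Omega_{A,\eta}$. So $(*)$ and lemma 3, with $A=V$, imply the theorem.

In case (a), take the single instruction $(r,\frac12)$.

In case (b), take $w(A_1,r)\,w(A_2,r')$. No edge joins $A_1$ to $A_2$, so on $\Omega_{A,\eta}$ the energy is a sum $U_1+U_2$ of functions of the spins in $A_1$ and in $A_2$. The first protocol minimizes $U_1-\frac12\sigma(r)$ and the second minimizes $U_2$. The lengths add.

In case (c), define
$$X^p=w(A-v,r)[r,p],\qquad Y^q=w(A-r,v)[v,q-\tfrac12]\qquad(p\in\mathbb Z,\ q\in\mathbb Z+\tfrac12),$$
and let $w(A,r)$ be the concatenation (12). It does not depend on $U$ or $\eta$, and it has the required length and fields. Given $U$ and $\eta$, put
$$W_{ab}=\min\{U(\sigma):\sigma\in\Omega_{A,\eta},\ \sigma(r)=a,\ \sigma(v)=b\}-\tfrac12a.\tag{18}$$
The parity conditions in (11) hold. For both values of $b$, the number $W_{1b}-W_{0b}+\frac12$ lies between $\min\nabla_rU$ and $\max\nabla_rU$. So the last condition in (11) follows from (1).

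The shifts $p$ and $q-\frac12$ are integers. Hence the shifted energies in (10) are again integer-valued members of $\mathcal U(G,K)$, and the induction hypothesis applies to them. It says that $X^p$ minimizes $U-(p+\frac12)\sigma(r)$ with $b$ fixed, and that $Y^q$ minimizes $U-q\,\sigma(v)$ with $a$ fixed.

These protocols therefore act on $(a,b)$ exactly as the operations of lemma 1. After each of them, the configuration attains the minimum in (18) for its values of $a$ and $b$. By lemma 1 the final pair minimizes $W$, which proves $(*)$. □

**Proof of theorem 2.** Replacing $U$ by $\beta U$ and each field $h$ by $\beta h$, we may take $\beta=1$ and $U\in\mathcal U(G,\kappa)$.

When lemma 2 is applied with an accuracy in $[\delta,\epsilon_0]$, the number of calls in (14) is
$$4Q(\kappa+1)+1\le\Lambda:=C\kappa^2\delta^{-1}\log\delta^{-1},$$
provided the absolute constant $C$ is large enough. We also take $C\ge C_0/\epsilon_0$, so that $NC_0^D\delta\le\epsilon\,\epsilon_0$.

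We claim that if $(A,r)$ is $k$-reducible with $k\le D$, then $A$ has an $|A|C_0^k\delta$-sampler of length at most $|A|\Lambda^k$. We use induction on $|A|$. In case (a), the instruction $(r,0)$ is an exact sampler. In case (b), $\mu_{A,\eta}$ is a product measure; we concatenate the two samplers, and both the errors and the lengths add. In case (c), apply lemma 2 with accuracy $(|A|-1)C_0^{k-1}\delta\in[\delta,\epsilon_0]$.

By lemma 3 we may take $A=V$ and $k=D$. □

**Proof of theorem 3.** Repeating an instruction gives the same law as applying it once. Hence, if the site of every instruction is selected at least once while that instruction is in force, $\sigma_n$ has conditional law $P_w(\cdot|\sigma_0)$. A union bound gives
$$\mathrm{var}\big(\mathrm{Law}(\sigma_n),P_w(\cdot|\sigma_0)\big)\le|w|\,e^{-\lfloor n/|w|\rfloor/N}.\tag{19}$$

For (i), note that $|\nabla_iU-h|\ge\frac12$ at every instruction. Each instruction therefore gives its zero-temperature result, except with probability at most $e^{-\beta/2}$. Theorem 1 and (19) yield (7).

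For (ii), let $n$ be large and use theorem 2 with
$$K=\log n,\qquad\beta=(\log n)^2,\qquad\epsilon=\tfrac12n^{-1/D}(\log n)^9.$$
With constants depending on $G$, the expression in brackets in (5) is $O(n^{1/D}(\log n)^{-2})$. So $|w|=O(n(\log n)^{-2})$, and the right-hand side of (19) is $o(1/n)$.

A fixed $U$ living on $G$ belongs to $\mathcal U(G,\log n)$ for large $n$, and then $\mathrm{var}(P_w(\cdot|\sigma_0),\mu_\beta)\le\epsilon$. Finally, $\mathrm{var}(\mu_\beta,\mu_{\min})\le2^Ne^{-\beta u}=o(1/n)$, where $u$ is the gap between the two lowest values of $U$. For constant $U$ this distance is zero. The three estimates add up to (8). □

**Proof of theorem 4.** Order the sites along a nearest-neighbour Hamiltonian path of the box, and cut the path into $\ell=N/m$ cells of $m$ sites. We may assume $\ell\ge6$ and $n\ge1$. Let $s_j=1$ if all spins of cell $j$ equal $1$, and call the cell *full*. Otherwise let $s_j=0$ and call the cell *vacant*. Put
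$$U=2\sum_{j=1}^{\ell-1}|s_j-s_{j+1}|-s_1.$$
This energy belongs to $\mathcal U(G_{L,2m},8)$. Its only ground state has all cells full. We show that pairs of adjacent vacant cells survive for an exponentially long time, by a block comparison with oriented percolation.

Realize step $k$ with an independent uniform variable $u_k\in[0,1]$, accepting a flip of cost $x$ when $u_k<a_k(x)$. Call the step *active* if $u_k<a_k(0)$. By monotonicity, an active step accepts every flip of cost $x\le0$, and an inactive step accepts no flip of cost $x\ge0$. Setting $a_k\equiv1$ for $k>n$, we may assume that there are infinitely many active steps.

An active step puts a *mark* on the cell of the selected site. The mark is *dangerous* if that site carries the first zero of the cell or, for a full cell, is its first site. Activity is decided independently of the site about to be selected. So the successive marks are independent of each other and of $\sigma_0$. Each falls on a uniform cell and is, independently, dangerous with probability $1/m$.

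Place the active steps at the points of an independent Poisson process of rate $\ell$, with the inactive steps in between in their order. The cells then receive independent Poisson streams of marks of rate $1$, with dangerous marks at rate $1/m$.

Consider a cell $j$, $2\le j\le\ell-1$, that has a vacant neighbour. If it is vacant, filling it costs $0$ or $4$, so it can be filled only at a dangerous mark. If it is full, a flip in it costs $0$ or $-4$, so any mark makes it vacant.

For $3\le j\le\ell-3$ and $k\ge1$, call the block $(j,k)$ *good* if, during $((k-1)\tau,k\tau]$, each of the cells $j-1,\dots,j+2$ receives a mark and none receives a dangerous mark. Call $(j,0)$ good if these four cells are vacant initially. A block is bad with probability at most
$$\max\{4e^{-\tau}+4\tau/m,\ 4\cdot2^{-m}\}.$$
Choose $\tau\ge1$, and then $m$, so that this is at most $12^{-24}$. Blocks with the same value of $j$ modulo $4$ are independent.

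Suppose that $(j,k)$ is good, with $k\ge1$, and that cells $j$ and $j+1$ are vacant at time $(k-1)\tau$. Each has a vacant neighbour, so both stay vacant until time $k\tau$. By that time cells $j-1$ and $j+2$ are vacant too. By induction, if $(j,k)$ is *reached* in the sense of lemma A3, with $k\ge1$, then cells $j$ and $j+1$ are vacant at time $(k-1)\tau$, and some cell has been vacant at every earlier time. By that lemma, the ground state is visited by time $n\tau$ with probability at most $2(n+1)2^{-(\ell-5)}$.

The first $n$ steps all precede the $(n+1)$th Poisson point. By Markov's inequality, this point is at most $2(n+1)/\ell\le n\tau$ with probability at least $\frac12$. That event is independent of the discrete dynamics. Doubling the preceding bound gives (9). □

**Proof of proposition 1.** We use two published results. Under the exponential time hypothesis, satisfiability of 3-CNF formulas with $c$ clauses cannot be decided in time $2^{o(c)}$ [12]. Every permutation of the grid $\Gamma=\{1,\dots,l\}^{d-1}$ can be carried out in at most $2dl$ rounds, each of which exchanges the endpoints of some disjoint nearest-neighbour edges [2].

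Given a formula, take $l=\lceil(3c)^{1/(d-1)}\rceil$ and one token for each occurrence of a variable. Arrange the tokens along a Hamiltonian path of $\Gamma$ in two ways: grouped by variable, and grouped by clause. Route the first arrangement to the second, using the $d$th coordinate as time. The tokens trace disjoint paths, with steps of $\ell^\infty$-length $1$, in a box of side $L=2dl+1$.

Let $U$ count the violations of the following constraints:

- consecutive spins on each path agree;
- in the first layer, consecutive tokens of the same variable carry equal spins;
- in the last layer, the spins of each clause satisfy it.

Each constraint has diameter at most $2$, and each spin occurs in at most three constraints. So $U\in\mathcal U(G_{L,2},6)$. Its minimum is $0$ exactly when the formula is satisfiable, and $L^{d-1}=O(c)$. □

**Proof of theorem 5.** We cut the box into pieces, as is usual in approximation by separators [13]. For an integer $\ell>R$, let $F$ be the set of sites with some coordinate congruent modulo $\ell$ to one of $\ell-R+1,\dots,\ell$. Then $|F|\le dRN/\ell$. The set $A=V\setminus F$ is a union of mutually non-adjacent boxes with sides at most $\ell$.

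Apply $(i,\frac12)$ once for every $i\in F$, and then apply $w(A,r)$ from $(*)$, for any $r\in A$. When the spin at $i\in F$ received its final value, that value was at least as favourable as the other one. By (1), switching to it costs at most $K$ in any configuration. Start from a ground state and give the spins in $F$ their final values one by one. This produces a configuration of energy at most $\min U+K|F|$. The final $\sigma$ is optimal given the spins in $F$, so
$$U(\sigma)-\min U\le KdRN/\ell.$$

By lemmas 3 and A1, the length of the protocol is at most $N\exp(c\,\ell^{d-1})$ for $d\ge2$ and $N\ell^{c}$ for $d=1$, where $c=c(d,R,K)$. Take the largest $\ell$ for which this bound is at most $tN$. If no $\ell>R$ qualifies, then $t$ is bounded by a constant. In that case take $F=V$, which leaves a residual energy of at most $K$ per site. □

## Appendix

**Lemma A1.** *Consider a box with sides at most $L$ and interaction range $R$. Its treedepth is at most $R(1+\log_2L)$ if $d=1$, and at most $2dRL^{d-1}$ if $d\ge2$.*

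**Proof.** Remove a central slab of thickness $R$ in each direction. This deletes at most $dRL^{d-1}$ sites and leaves mutually non-adjacent boxes with sides at most $L/2$. Deleting a vertex lowers the treedepth by at most one. Iteration gives the bound $dR\sum_{0\le j\le\log_2L}(2^{-j}L)^{d-1}$. □

**Lemma A2.** *Let $\pi$ be a positive probability distribution on $\{0,1\}$, and let $b_0,b_1,\dots$ be $\{0,1\}$-valued random variables. Suppose that, for $y=0,1$, the probability of $b_k=y$ given $b_{k-1}=1-y$ lies between $(1-\xi)g_k\pi(y)$ and $(1+\xi)g_k\pi(y)$, where $0\le g_k\le1$ and $0\le\xi\le\frac12$. Then $e_k=|\mathrm{Prob}[b_k=y]/\pi(y)-1|$ satisfies*
$$e_k\le4\xi+e_0\exp\Big(-\tfrac12\sum_{j=1}^kg_j\Big).$$

**Proof.** With $p_k=\mathrm{Prob}[b_k=y]$, the hypothesis gives
$$\big|p_k-\pi(y)-(1-g_k)(p_{k-1}-\pi(y))\big|\le\xi g_k\,(p_{k-1}+\pi(y)).$$
Hence $e_k\le(1-g_k)e_{k-1}+\xi g_k(2+e_{k-1})$. It follows that $e_k-4\xi\le(1-g_k/2)(e_{k-1}-4\xi)$, and we iterate. □

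The last lemma is a version of the usual contour estimate for oriented percolation [8].

**Lemma A3.** *Let each block $(j,k)$, with $j$ in an interval of $M$ integers and $k\ge0$, be bad with probability at most $12^{-24}$. Suppose that the blocks in each class of $j$ modulo $4$ are independent. Call every block of row $0$ reached. Call $(j,k+1)$ reached if some $(j',k)$ with $|j'-j|\le1$ is reached and good. Then*
$$\mathrm{Prob}[\text{no block of row }n+1\text{ is reached}]\le2(n+1)2^{-M}.$$

**Proof.** Draw the blocks as unit squares in a vertical strip, and suppose that the event occurs. Orient each edge between a reached and an unreached square so that the reached square is on its right. At each interior vertex, as many of these edges enter as leave. In each column, rightward edges outnumber leftward edges by one. So some oriented path without repeated edges joins the left side of the strip to the right side. Let $\lambda\ge M$ be its length, and let $b$ be the number of bad squares immediately to the right of its edges.

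A rightward edge is the top of a reached square whose upper neighbour is unreached, so that square is bad. The path thus has at most $b$ rightward edges, and it has fewer leftward edges than rightward ones. At most $2b$ of its vertical edges have a bad square on their right.

If a vertical edge has a good square on its right, both squares above its upper endpoint are reached. The path then uses a leftward edge at that endpoint. So there are at most $2b$ vertical edges of this kind. Altogether $\lambda\le6b$, and at least $\lambda/24$ of the bad squares lie in one class modulo $4$.

There are at most $(n+1)3^\lambda$ paths of length $\lambda$, and at most $2^\lambda$ choices of these squares for each path. The probability is therefore at most $(n+1)\sum_{\lambda\ge M}(6/12)^\lambda=2(n+1)2^{-M}$. □

## References

[1] Alava M J, Basso V, Colaiori F, Dante L, Durin G, Magni A and Zapperi S 2005 Ground state optimization and hysteretic demagnetization: the random-field Ising model *Phys. Rev.* B **71** 064423

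[2] Alon N, Chung F R K and Graham R L 1994 Routing permutations on graphs via matchings *SIAM J. Discrete Math.* **7** 513–30

[3] Aracena J, Gadouleau M, Richard A and Salinas L 2020 Fixing monotone Boolean networks asynchronously *Inform. Comput.* **274** 104540

[4] Catoni O 1992 Rough large deviation estimates for simulated annealing: application to exponential schedules *Ann. Probab.* **20** 1109–46

[5] Chen Z, Mikulincer D, Reichman D and Wein A S 2023 Time lower bounds for the Metropolis process and simulated annealing *Preprint* arXiv:2312.13554

[6] Choi M C H 2022 Landscape modification meets spin systems: from torpid to rapid mixing, tunneling and annealing in the low-temperature regime *Preprint* arXiv:2208.10054

[7] Darwiche A 2001 Recursive conditioning *Artif. Intell.* **126** 5–41

[8] Durrett R 1984 Oriented percolation in two dimensions *Ann. Probab.* **12** 999–1040

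[9] Geman S and Geman D 1984 Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images *IEEE Trans. Pattern Anal. Machine Intell.* **6** 721–41

[10] Gielis G and Maes C 1999 A simple approach to time-inhomogeneous dynamics and applications to (fast) simulated annealing *J. Phys. A: Math. Gen.* **32** 5389–407

[11] Hajek B 1988 Cooling schedules for optimal annealing *Math. Oper. Res.* **13** 311–29

[12] Impagliazzo R, Paturi R and Zane F 2001 Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63** 512–30

[13] Lipton R J and Tarjan R E 1980 Applications of a planar separator theorem *SIAM J. Comput.* **9** 615–27

[14] Marx D and Sidiropoulos A 2014 The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems *Proc. 30th Symp. on Computational Geometry* pp 67–76

[15] Nešetřil J and Ossona de Mendez P 2012 *Sparsity: Graphs, Structures, and Algorithms* (Berlin: Springer)

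[16] Sasaki G H and Hajek B 1988 The time complexity of maximum matching by simulated annealing *J. ACM* **35** 387–403

[17] Trouvé A 1996 Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms *Ann. Inst. H. Poincaré Probab. Statist.* **32** 299–348

[18] Tsallis C and Stariolo D A 1996 Generalized simulated annealing *Physica* A **233** 395–406

[19] Zaránd G, Pázmándi F, Pál K F and Zimányi G T 2002 Using hysteresis for optimization *Phys. Rev. Lett.* **89** 150201
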